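# Testing Fairness of Tame Policies: Wasserstein Projections without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein projection test audits a policy by computing how far the sample must be transported before the policy becomes fair and sufficiently useful. Strong demographic parity constrains the entire laws of several nonlinear scores of one covariate, so the statistic may inherit the $N^{-2/d}$ rate of empirical optimal transport. We show that it escapes this rate for every policy definable in an o-minimal structure. This class contains trees, forests, Gaussian kernel machines and standard feedforward neural networks. If the covariate has a positive Lipschitz density on $[0,1]^d$, a sample of size $N$ can be moved at squared cost $N^{-1+o(1)}$ to a distribution under which any fixed number of such scores have *exactly* their population laws. The bound is uniform over the model's weights and needs no continuity, transversality or Slater condition. It yields a projection test with the minimax separation exponent in every dimension, valid simultaneously over all fairness tolerances and utility thresholds. Smoothness cannot replace definability: for some $C^\infty$ policies, every test suffers a curse of dimensionality.

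## 1. Introduction

An auditor of a lending, pricing or treatment policy must often decide whether it treats groups comparably while delivering enough benefit. Chen, Tan, Blanchet and Qin (2025) combine these requirements in one test. Their null hypothesis says that the laws of the groups' propensity scores are within $\epsilon$ of each other and that expected utility is at least $r$. Their statistic is the squared Wasserstein distance from the empirical covariate distribution to this null. They intend the test as a black box for general machine learning models, including settings with many groups and treatments.

Such a test is informative only if its statistic is small under the null. In dimension $d\ge3$, the squared distance from a sample to a population with a bounded density is at least of order $N^{-2/d}$. Projection onto finitely many regular moment constraints costs only $O(1/N)$. Parity at all thresholds, however, imposes infinitely many constraints.

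All scores also depend on the same covariate, so a displacement that repairs one score law disturbs the others. Their gradients may be linearly dependent, and must be when there are more than $d$ scores. Indeed, by the superposition theorem of Kolmogorov (1957), there are $2d+1$ continuous scores whose laws determine the whole covariate distribution.

We show that these difficulties do not affect the exponent of the rate for the models commonly used in practice. The relevant property is tameness, in the sense of o-minimal geometry.

### 1.1. Overview of the Results

Our contributions are as follows.

1. For any definable family of scalar scores, the sample can be transported at expected squared cost $N^{-1+o(1)}$ so that all score laws and the utility equal their population values. For $\mathbb R^m$-valued scores with $m\ge2$, the cost is $N^{-2/m+o(1)}$. Both exponents are sharp (Theorem 3.1).
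2. The projection test therefore detects alternatives at squared distance $N^{-1+o(1)}$ from the null, uniformly over the weights and over $(r,\epsilon)$, including $\epsilon=0$. No test improves this exponent (Theorem 3.2).
3. For one pair of $C^\infty$ scores, the statistic has null expectation at least $N^{-2/d-o(1)}$, and no test reliably detects all alternatives at squared distance $N^{-8/(d+4)-o(1)}$ (Theorem 3.3).

The proof has three ingredients. First, on a well-chosen ball, smooth densities have only $m$-dimensional metric entropy when viewed through the score laws, even if the scores are nearly dependent. Second, o-minimality lets us cover almost all of the population by $N^{o(1)}$ reparametrized balls of this kind. Third, a coupling based on Talagrand's inequality removes the sampling error one scale at a time, at a cost equal to the entropy times the squared scale.

### 1.2. Related Work

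Projection onto finitely many moment constraints was analyzed by Blanchet, Kang and Murthy (2019), with higher-order expansions by Lin et al. (2024). Taskesen et al. (2021) and Si et al. (2021) applied it to fairness. Strong demographic parity is due to Jiang et al. (2020).

The closest result to ours is by Si, Blanchet, Ghosh and Squillante (2020). They obtain a parametric rate and a limit law for infinite classes of test functions built from finitely many *linear* projections. We give up a factor $N^{o(1)}$ and the limit law. In exchange, we allow arbitrary tame nonlinear maps in arbitrary relative position, with a bound uniform in their parameters.

Ruan (2026) proves central limit theorems for projections in the convex order. Faster transport rates are also known when one measure has low intrinsic dimension (Hundrieser, Staudt and Munk, 2022), or when a smooth density is estimated first (Niles-Weed and Berthet, 2022). Here the population is fully $d$-dimensional, and a Lipschitz density suffices for scalar scores.

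Kratsios et al. (2026) use o-minimality to bound the sample complexity of neural networks. Uniform convergence of that kind shows that empirical score laws are approximately correct. It does not bound the cost, in covariate space, of making them exactly correct.

Several ideas in the proof are borrowed. Measuring weighted superpositions by metric entropy goes back to Vitushkin and Henkin (1967), and eliminating unknown functions by differentiation goes back to Abel (1823). Lemma A.1 is a standard type of estimate (Gromov, 1987; Yomdin and Comte, 2004). The coupling applies the inequality of Talagrand (1996) to conditioned measures, as in Marton (1996). Its use across scales is similar in spirit to the constrained random walks of discrepancy theory (Lovett and Meka, 2015).

### 1.3. Notations

We write $\mathcal X=[0,1]^d$ and $\Omega=(0,1)^d$. The open ball of radius $t$ about the origin is $\mathbb B_t$, and $\mathbb B=\mathbb B_1$. For a measure $\mu$, we write $\mu g=\int g\,d\mu$, $|\mu|$ for its mass and $f_\#\mu$ for its image under $f$. The Euclidean $p$-Wasserstein distance is $\mathcal W_p$. The norm $\|u\|_{C^p}$ is the largest supremum of a partial derivative of order at most $p$, taken over all components of $u$. The absolute Jacobian determinant of $\phi$ is $J_\phi$.

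## 2. Problem Setup and Preliminaries

The covariates $X_1,\dots,X_N$ are i.i.d. with law $P$ on $\mathcal X$, and $\hat P_N$ is their empirical measure. There are finitely many groups $a$ and treatments $t$. A policy assigns treatment $t$ to a member of group $a$ with probability $\pi_{a,t}(x)$.

### 2.1. Utility and Approximate Strong Demographic Parity

Under unconfoundedness, expected utility equals $PM$, where
$$M(x)=\sum_{a,t}p_a(x)\,\pi_{a,t}(x)\,m_t(x,a).$$
Here $p_a$ is the conditional group probability and $m_t$ is the conditional mean outcome. As in Chen et al. (2025), the auditor is given $\pi$ and $M$. We assume only that $M$ is bounded and Borel.

Their null set, in its multi-treatment form, is
$$\mathcal F_{r,\epsilon}=\Big\{Q:\ QM\ge r,\quad \mathcal W_1\big((\pi_{a,t})_\#Q,(\pi_{a',t})_\#Q\big)\le\epsilon\ \text{ for all }a,a',t\Big\},\tag{1}$$
where $Q$ ranges over probability measures on $\mathcal X$. This set is convex. The $\mathcal W_1$ term is the absolute gap in exceedance probabilities, averaged over a uniform threshold. With two groups and two treatments, we write $\pi_a$ for $\pi_{a,1}$.

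### 2.2. The Projection Distance

The test statistic is $\mathcal R_{r,\epsilon}(\hat P_N)$, where
$$\mathcal R_{r,\epsilon}(\mu)=\inf_{Q\in\mathcal F_{r,\epsilon}}\mathcal W_2^2(\mu,Q).$$

Chen et al. analyze it through their Lemma A.3, which equates the $\mathcal W_1$ term with $Q|\pi_1-\pi_0|$. That identity holds for comonotone scores but fails in general. For $\pi_0=x_1$, $\pi_1=1-x_1$ and uniform $Q$, its two sides are $0$ and $1/2$. Their dual formula therefore describes a smaller null, defined by two moment inequalities. We study (1) itself and do not use their results.

### 2.3. Tame Policies

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$, called *definable*, with three properties:

- It contains the semialgebraic sets.
- It is closed under finite Boolean operations, products and coordinate projections.
- Its subsets of $\mathbb R$ are finite unions of points and intervals.

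A map is definable if its graph is. A family $(f_\theta)$ is definable if $(\theta,x)\mapsto f_\theta(x)$ is. We fix any such structure. Definable maps may be discontinuous, and parameter sets may be unbounded. Section 4 gives examples.

## 3. Testing Utility-Constrained Fairness of Tame Policies

### 3.1. Exact Matching of Score Laws

We list the scores as $\pi_1,\dots,\pi_k$ and allow them to be vector-valued.

**Assumption 3.1.** The scores $\pi_j=\pi_{j,\theta}:\mathcal X\to\mathbb R^m$, $1\le j\le k$, form a definable family indexed by $\theta$.

Put $\alpha=\min\{m,2\}$.

**Assumption 3.2.** The law $P$ belongs to $\mathcal P_\alpha(A)$. This means that it has a density $\rho$ with $1/A\le\rho\le A$ whose weak derivatives of order at most $\alpha$ are bounded by $A$.

For scalar scores, this asks for a positive Lipschitz density. Define the cost of matching the population exactly:
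$$\mathcal D_N=\inf\Big\{\mathcal W_2^2(\hat P_N,Q):\ QM=PM,\quad(\pi_j)_\#Q=(\pi_j)_\#P\ \text{ for all }j\Big\}.$$

**Theorem 3.1 (Exact Matching).** *Suppose Assumptions 3.1 and 3.2 hold. For every $\eta>0$ there is a constant $C$, depending only on the definable family, $A$ and $\eta$, such that for all $N$, $\theta$, $M$ and $P$,*
$$\mathbb E\,\mathcal D_N\le C\,N^{-\alpha/m+\eta}.$$
*In particular, $\mathbb E\,\mathcal D_N\le CN^{-1+\eta}$ for scalar scores, for every $d$ and $k$.*

The exponent is sharp. Take $P$ uniform and $\pi_1(x)=(x_1,\dots,x_m)$, with $m\le d$. Then $\mathcal D_N$ is at least the squared distance from an $N$-point measure to the uniform law on $[0,1]^m$. A volume count bounds this below by $cN^{-2/m}$. Comparing the means of $x_1$ also gives $\mathbb E\,\mathcal D_N\ge1/(12N)$.

### 3.2. Level and Power

If $P\in\mathcal F_{r,\epsilon}$, then every $Q$ admissible for $\mathcal D_N$ also lies in $\mathcal F_{r,\epsilon}$. Hence
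$$\mathcal R_{r,\epsilon}(\hat P_N)\le\mathcal D_N\quad\text{for every }(r,\epsilon)\text{ with }P\in\mathcal F_{r,\epsilon}.\tag{2}$$
Fix $\eta\in(0,1)$, and reject the null when $\mathcal R_{r,\epsilon}(\hat P_N)>N^{-1+\eta}$.

**Theorem 3.2 (Optimal Separation Exponent).** *Suppose the propensity scores satisfy Assumption 3.1 and $P\in\mathcal P_1(A)$. There are $c,C>0$, depending only on the family, $A$ and $\eta$, such that:*

*(i) With probability at least $1-C\exp(-cN^\eta)$, no true null $\mathcal F_{r,\epsilon}$ with $r\in\mathbb R$ and $\epsilon\ge0$ is rejected.*

*(ii) If $\mathcal R_{r,\epsilon}(P)\ge4N^{-1+\eta}$, then $\mathcal F_{r,\epsilon}$ is rejected with probability at least $1-C\exp(-cN^\eta)$.*

*Conversely:*

*(iii) For $\pi_0=x_1$, $\pi_1=1-x_1$ and $M=0$, there are $P_0,P_1\in\mathcal P_1(2)$ with $\mathcal R_{0,0}(P_0)=0$ and $\mathcal R_{0,0}(P_1)\ge1/(144N)$, such that the two error probabilities of any test between them sum to at least $3/4$.*

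By (i), an auditor may scan the whole $(r,\epsilon)$ plane without a multiplicity correction.

### 3.3. Smooth Policies

The next result shows that differentiability of the scores cannot substitute for Assumption 3.1.

**Theorem 3.3 (Curse of Dimensionality).** *For every $d$ there are scores $\pi_0,\pi_1\in C^\infty(\mathcal X;[1/2,5/8])$ and constants $A,c>0$ such that, with $M=0$, the uniform law $P_0$ belongs to $\mathcal F_{0,0}$ and the following hold.*

*(i) Under $P_0$, for all large $N$,*
$$\mathbb E\,\mathcal R_{0,0}(\hat P_N)\ge cN^{-2/d}(\log N)^{-8}.$$

*(ii) Every test of $P_0$ against*
$$\big\{P\in\mathcal P_1(A):\ \mathcal R_{0,0}(P)\ge cN^{-8/(d+4)}(\log N)^{-12}\big\}$$
*has type I error plus worst-case type II error at least $1-o(1)$.*

## 4. Examples

**Policies covered.** Trees, forests, boosted tree ensembles and ReLU networks of fixed size are semialgebraic jointly in their inputs and parameters. Logistic and softmax layers, hyperbolic tangents, attention layers and finite Gaussian kernel expansions are definable in the real exponential field. That structure is o-minimal (Wilkie, 1996). Kratsios et al. (2026) give an extensive catalogue. For each fixed architecture, Theorems 3.1 and 3.2 hold with one constant for all weights.

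**Policies fitted on the audit sample.** Suppose that $(\theta,M)$ is selected from a fixed list of at most $\exp(N^{\eta/2})$ candidates. This is the case for a fixed architecture stored in finite precision, once $N$ is large. A union bound shows that Theorem 3.2(i) and (ii) then hold for all candidates at once. They therefore apply to a candidate selected using the audit sample. The hypothesis tested concerns that fitted pair.

## 5. Discussion

For tame policies, the exponent of the projection cost is governed by the output dimension of a single score. The covariate dimension and the number of scores enter only through the constant.

That constant is not explicit and may be very large. We do not know whether the factor $N^\eta$ can be removed for scalar scores, or whether a density bounded above and below suffices. We do not derive a limit law or an algorithm for computing the projection.

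## Appendix A. Proofs

An object is *uniformly definable* if it belongs to a definable family that does not depend on $N,\theta,P$ or $M$. Constants may depend on such a family, but not on the member chosen.

### A.1. Useful Lemmas

We use two groups of standard facts.

**Cell decomposition** (van den Dries, 1998, Chapters 3 and 7). Given finitely many definable functions on a definable set and an integer $p\ge1$, the set has a finite decomposition into $C^p$ cells on which each function is $C^p$ and has constant sign in $\{-,0,+\}$. A bounded open cell is the region between two definable $C^p$ graphs over an open cell of one dimension less. All non-open cells are null sets.

Fixing the leading coordinates gives a cell decomposition of the fiber. These statements therefore hold uniformly in definable families, and the sets in such a family have a bounded number of connected components. Derivatives, inverses, suprema and distance functions of definable objects are definable.

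**Transport inequalities** (Gozlan and Léonard, 2010). A law $\mu$ satisfies $T_2(K)$ if $\mathcal W_2^2(\nu,\mu)\le K\,\mathrm{KL}(\nu\,|\,\mu)$ for all $\nu$. Products preserve $K$, and an $L$-Lipschitz image satisfies $T_2(L^2K)$. For $1$-Lipschitz $F$, the inequality implies
$$\mu(|F-\mu F|>t)\le2\exp(-t^2/K).\tag{3}$$

A law on a cube of side $\tau$ whose density has sup/inf ratio at most $A'$ satisfies $T_2(C(A')\tau^2)$. Indeed, it is a $\tau$-Lipschitz image of a bounded perturbation of the standard Gaussian, to which the Holley–Stroock and Otto–Villani theorems apply.

**Lemma A.1.** *Let $p\ge1$, and let a fixed number of uniformly definable functions on $\Omega$ be given. There is a uniformly definable closed set $Z$, with $\partial\Omega\subset Z\subset\mathcal X$, such that:*

*(a) $\operatorname{vol}\{x\in\Omega:\operatorname{dist}(x,Z)\le t\}\le Ct$ for all $t>0$.*

*(b) Each given function is $C^p$ and has locally constant sign on $\Omega\setminus Z$.*

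*(c) Each given bounded function $f$ satisfies $|\nabla^if(x)|\le C\|f\|_\infty\operatorname{dist}(x,Z)^{-i}$ for $i\le p$ and $x\in\Omega\setminus Z$.*

*Proof.* Choose finitely many unit vectors $v$ such that every partial derivative of order $i\le p$ is a linear combination of the operators $\partial_v^i$. Take a $C^{p+1}$ cell decomposition for all functions $\partial_v^if$ with $0\le i\le p+1$, setting nonexistent derivatives to zero. Let $Z$ be the complement in $\mathcal X$ of the open cells. Then $Z$ is null and (b) holds.

For (a), take $t\le1$ and thicken $Z$ by $[-t,t]$ in each coordinate direction in turn. The intermediate sets are uniformly definable, with $t$ as an additional parameter. Each meets every axis-parallel line in a bounded number of intervals. Each thickening therefore adds volume at most $Ct$.

For (c), let $\delta=\operatorname{dist}(x,Z)$ and $1\le i\le p$. On the segment $\{x+tv:|t|<\delta\}$, both $\partial_v^if$ and $\partial_v^{i+1}f$ have constant sign. Thus $|\partial_v^if|\ge|\partial_v^if(x)|$ on one half of the segment. On that half, the $i$-th finite difference of $f$ with step $\delta/(2i)$ has absolute value at least $(\delta/(2i))^i|\partial_v^if(x)|$. It is also at most $2^i\|f\|_\infty$. ∎

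**Lemma A.2.** *Let $E\subset\Omega$ be uniformly definable and $N\ge2$. There are at most $C(\log N)^d$ uniformly definable $C^1$ diffeomorphisms $\psi$ from $\Omega$ onto disjoint open subsets of $E$, with $\sup J_\psi\le2^d\inf J_\psi$. Their images cover $E$ up to volume $C/N$.*

*Proof.* For $d=1$, use affine maps onto the open intervals of a cell decomposition.

For $d>1$, it suffices to treat one open cell $\{(y,z):y\in E',\ f(y)<z<g(y)\}$. For each dyadic number $t\in[1/N,1]$, apply the induction hypothesis to
$$\{y\in E':\ t/2<g(y)-f(y)\le t\}.$$
These sets form a definable family in $t$. Extend each resulting map $\psi'$ by
$$\psi(y,z)=\big(\psi'(y),\ (1-z)f(\psi'(y))+zg(\psi'(y))\big).$$
Its Jacobian is $J_{\psi'}\cdot(g-f)\circ\psi'$. The uncovered volume is at most $1/N+\sum_tCt/N\le C/N$. ∎

**Lemma A.3.** *Let $\mu$ satisfy $T_2(K)$, and let $\Xi$ be a Borel map with at most $\exp(H)$ values. There is a coupling $(W,W')$ of $\mu$ with itself such that $\Xi(W')$ is independent of $W$ and $\mathbb E|W-W'|^2\le KH$.*

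*Proof.* Put $p_z=\mu(\Xi=z)$. Draw $z$ with probability $p_z$, and then draw $(W,W')$ from an optimal coupling of $\mu$ and $\mu(\cdot\mid\Xi=z)$. Then $W'\sim\mu$ and $\Xi(W')=z$. The conditional law of $W$ given $z$ is $\mu$, which gives independence. The expected cost is at most $K\sum_zp_z\log(1/p_z)\le KH$. ∎

If $\Xi$ depends measurably on a parameter, the coupling can be chosen measurably in that parameter (Villani, 2009, Corollary 5.22). All conditional expectations below are taken using regular conditional laws.

### A.2. Metric Entropy Seen Through the Scores

We first attach some auxiliary objects to maps $\pi_1,\dots,\pi_k$ from an open subset of $\mathbb R^d$ to $\mathbb R^m$. A derivative or quotient that does not exist is set to zero.

*Fields.* Let $I_j(x)$ index a set of $\operatorname{rank}D\pi_j(x)$ columns of $D\pi_j(x)$ spanning maximal volume, with ties broken in a fixed order. For $l\notin I_j(x)$, let
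$$\xi_{j,l}=\partial_l+\sum_{l'\in I_j(x)}v_{l'}\partial_{l'}$$
be the unique vector of this form in $\ker D\pi_j(x)$. Cramer's rule gives $|v_{l'}|\le1$. For $l\in I_j(x)$, put $\xi_{j,l}=0$.

*Lists.* A list $\mathcal L$ is a finite sequence of pairs $(w_i,j_i)$, sorted by the labels $j_i\in\{1,\dots,k\}$. The functions $w_i$ are its *multipliers*. Put
$$V(\mathcal L)=\Big\{\sum_iw_i\cdot(f_i\circ\pi_{j_i}):\ f_i\in C^\infty(\mathbb R^m)\Big\}.$$
The root list is $\mathcal L_0=((1,1),\dots,(1,k))$.

*Elimination.* Suppose $\mathcal L$ has first entry $(w,j)$. Its *coefficients* are $\gamma_l=\xi_{j,l}w/w$ for $1\le l\le d$. Its *operators* are
$$L_l=\xi_{j,l}-\gamma_l,\qquad L_l'=1-\gamma_l^{-1}\xi_{j,l}.$$
For each of these $2d$ operators, written as $L=\omega\,\xi_{j,l}+\omega'$, form a child list $\mathcal L_L$ as follows.

- Delete the first entry.
- Replace each remaining entry $(w',j')$ by $(Lw',j')$.
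- For each such $(w',j')$ with $j'>j$, also add the $m$ entries $(\omega w'\,\xi_{j,l}\pi_{j'}^{(i)},j')$, where $\pi_{j'}^{(i)}$ is the $i$-th component of $\pi_{j'}$.

The product rule gives
$$L\,V(\mathcal L)\subset V(\mathcal L_L)\tag{4}$$
on any open set where the functions involved are $C^1$ and $Lw=0$.

Each step removes one entry with the lowest label and adds entries only with higher labels. Hence every branch reaches the empty list, after a number of steps depending only on $k$ and $m$. Let $s=s(d,k,m)$ bound both the height of this tree and its total number of coefficients. If the scores are uniformly definable, so are all these objects.

**Definition A.1.** Let $\lambda\ge2$, and let $q>s+m$ be an integer. Scores on $\mathbb B$ are *$(\lambda,q)$-regular* if the following hold.

- **(R1)** All scores, fields, multipliers and coefficients are $C^{q+1}$. Each $I_j$ is constant. Each multiplier is identically zero or nowhere zero.
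- **(R2)** $\|\xi_{j,l}\|_{C^{q+1}}\le2$ for all $j,l$.
- **(R3)** Each coefficient $\gamma$ either satisfies $\|\gamma\|_{C^{q+1}}\le2$, or is nowhere zero and satisfies $\|\lambda/\gamma\|_{C^{q+1}}\le2$.

This definition imposes no lower bound on the angles between level sets of different scores.

For a bounded Borel function $M$ on $\mathbb B$, define the seminorm
$$\|u\|_*=\sup\Big\{\Big|\int_{\mathbb B}gu\Big|:\ g\in V(\mathcal L_0)+\mathbb RM,\ \int_{\mathbb B}|g|\le1\Big\}\le\|u\|_\infty.$$

**Lemma A.4.** *There are $c,C>0$, depending only on $d,k,m,q$, with the following property. For $(\lambda,q)$-regular scores and $\Lambda\ge2$, the unit ball of $C_c^q(\mathbb B_c)$ has a $\|\cdot\|_*$-net of radius*
$$C\big(\Lambda^{s+m-q}+e^{-c\lambda}\big)$$
*with at most $\exp(C\Lambda^m\log\Lambda)$ elements.*

*Proof.* We prove the following claim by induction on the height $h$ of a list $\mathcal L$ in the tree.

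*Claim.* There is $c_h\in(0,1)$ such that, whenever $p\ge0$ and $p+h+m<q$, there are a subspace $H_{\mathcal L}\subset C_c^q(\mathbb B_{c_h})$ of codimension at most $C\Lambda^m$ and a linear map $S_{\mathcal L}:H_{\mathcal L}\to C_c^p(\mathbb B)$ satisfying
$$\int g\,S_{\mathcal L}u=\int gu\quad\text{for all }g\in V(\mathcal L),\tag{5}$$
$$\|S_{\mathcal L}u\|_{C^p}\le C\big(\Lambda^{p+h+m-q}+e^{-c\lambda}\big)\|u\|_{C^q}.\tag{6}$$

For the empty list, take $S_{\mathcal L}=0$. Now let $\mathcal L$ have first entry $(w,j)$. For $u$ in a subspace of codimension at most $C\Lambda^m$, we construct a decomposition, linear in $u$, of the form
$$\int gu=\int gu^\flat+\sum_L\int(Lg)\,U_L\qquad\text{for all }g\in C^1(\mathbb B).\tag{7}$$
The sum will run over some operators of $\mathcal L$ that annihilate $w$ and have coefficients bounded in $C^{q+1}$. The functions $u^\flat,U_L\in C_c^q(\mathbb B_{c_{h-1}})$ will satisfy
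$$\|U_L\|_{C^q}\le C\|u\|_{C^q},\qquad\|u^\flat\|_{C^p}\le C\big(\Lambda^{p+m-q}+e^{-c\lambda}\big)\|u\|_{C^q}.\tag{8}$$

*Case 1: every coefficient of $\mathcal L$ satisfies $\|\gamma_l\|_{C^{q+1}}\le2$.* By (R1), $L_lw=0$ for every $l$. Split the coordinates as $(y,z)$, with $y$ indexed by $I_j$, so that $\dim y\le m$.

The fields $\xi_{j,l}$ commute. Indeed, their brackets lie in $\ker D\pi_j$ and have no $z$-component, while the $y$-columns of $D\pi_j$ are independent. Let $\Psi(y,z)$ be the time-one flow of $\sum_{l\notin I_j}z_l\xi_{j,l}$ started at $(y,0)$. Then $\partial_{z_l}\Psi=\xi_{j,l}\circ\Psi$.

The matrix $D\Psi(0)$ has bounded entries and determinant one. By (R2) and the inverse function theorem, $\Psi$ maps a centered box of fixed size diffeomorphically into $\mathbb B_{c_{h-1}}$. The image contains a fixed ball $\mathbb B_{c_h}$, and $\Psi,\Psi^{-1}$ have bounded $C^{q+1}$ norms.

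Define
$$E(y,z)=\exp\int_0^1\sum_{l\notin I_j}z_l\,\gamma_l(\Psi(y,tz))\,dt.$$
This equals $w(\Psi(y,z))/w(\Psi(y,0))$ if $w$ is nowhere zero, and equals $1$ if $w\equiv0$. In both cases,
$$\partial_{z_l}\big((g\circ\Psi)/E\big)=\big((L_lg)\circ\Psi\big)/E.\tag{9}$$
The transformation $u\mapsto\hat u=E\,J_\Psi\cdot(u\circ\Psi)$ and its inverse are bounded in $C^i$ for every $i\le q$. Moreover, $\int gu=\int\hat u\,(g\circ\Psi)/E$.

Fix a smooth one-variable bump $\chi$ of integral one, supported inside the side of the box. A compactly supported function of one variable equals its integral times $\chi$, plus the derivative of a compactly supported function. Applying this successively in the $z$-variables gives
$$\hat u=\bar u(y)\prod_{l\notin I_j}\chi(z_l)-\sum_{l\notin I_j}\partial_{z_l}\hat U_l,\qquad\bar u=\int\hat u\,dz.$$
All these functions are compactly supported in the box, and $\|\bar u\|_{C^q}+\|\hat U_l\|_{C^q}\le C\|u\|_{C^q}$. Let $u^\flat$ and $U_{L_l}$ be the inverse transforms of $\bar u\prod\chi$ and $\hat U_l$. Integration by parts and (9) give (7).

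Finally, require the Fourier coefficients of $\bar u$ on the box to vanish at all integer frequencies of norm at most $\Lambda$. This imposes at most $C\Lambda^m$ linear conditions. If $\dim y=0$, it means $\bar u=0$. The coefficient at frequency $\nu$ is $O(|\nu|^{-q}\|u\|_{C^q})$. Summing over $|\nu|>\Lambda$ gives $\|\bar u\|_{C^p}\le C\Lambda^{p+m-q}\|u\|_{C^q}$, which proves (8).

*Case 2: some coefficient $\gamma_l$ of $\mathcal L$ is nowhere zero and satisfies $\|\lambda/\gamma_l\|_{C^{q+1}}\le2$.* Then $L_l'w=0$, and the field $\xi_{j,l}/\gamma_l$ has $C^{q+1}$ norm at most $C/\lambda$. Let $\Theta_t$ be its flow and put $T=c\lambda$.

For small $c$ and $c_h$, and for $0\le t\le T$, the map $\Theta_t$ sends $\mathbb B_{c_h}$ into $\mathbb B_{c_{h-1}}$. It and its inverse have bounded $C^{q+1}$ norms. Hence the density $u_t$ of $(\Theta_t)_\#(u\,dx)$ satisfies $\|u_t\|_{C^q}\le C\|u\|_{C^q}$. Integrating the derivative of $e^{-t}g(\Theta_tx)$ gives
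$$\int gu=e^{-T}\int gu_T+\int(L_l'g)\Big(\int_0^Te^{-t}u_t\,dt\Big).$$
This proves (7) and (8) in the second case.

*Completing the induction.* Apply the claim to the child lists with $p+1$ in place of $p$. Require in addition that $U_L\in H_{\mathcal L_L}$ for every $L$ in (7), and set
$$S_{\mathcal L}u=u^\flat+\sum_LL^*S_{\mathcal L_L}U_L,$$
where $L^*$ is the formal adjoint. The total codimension is at most $C\Lambda^m$. Equations (4) and (7) give (5). Since $L^*$ is bounded from $C^{p+1}_c$ to $C^p_c$, (8) gives (6). This proves the claim.

Apply the claim to $\mathcal L_0$ with $p=0$, and add the single condition $\int M(u-S_{\mathcal L_0}u)=0$. Put $\delta=\Lambda^{s+m-q}+e^{-c\lambda}$. We obtain a subspace $H$ of codimension at most $C\Lambda^m$ on which $\|u\|_*\le C\delta\|u\|_{C^q}$.

The unit ball has a $\delta$-net for the quotient seminorm modulo $H$, with at most $(1+2/\delta)^{C\Lambda^m}$ elements. The difference between a point and its net point is a sum of an element of $H$ of bounded $C^q$ norm and a function of $C^q$ norm at most $2\delta$. Its $\|\cdot\|_*$-seminorm is therefore at most $C\delta$. Finally, $\log(1+2/\delta)\le C\log\Lambda$. ∎

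### A.3. Decomposing the Population

We return to the scores of Theorem 3.1. Let $\eta_0>0$ be sufficiently small in terms of $d,k,m$. Choose an integer $q$ with
$$\eta_0(q-s-m)\ge2(s+m+d)+4.\tag{10}$$
Set
$$\lambda=N^{\eta_0},\qquad\tau=\lambda^{-s-4},\qquad\sigma_i=\tau\lambda^{-i},\qquad\beta_i=\lambda^{-\alpha i}=(\sigma_i/\tau)^\alpha.$$
Let $i_*$ be the least integer with $\sigma_{i_*}\le N^{-1/m}$. Since $\eta_0$ is small, $1\le i_*\le1/\eta_0+1$. Also $\sigma_{i_*}\ge N^{-1/m}/\lambda\ge N^{-2}$, so
$$\sigma_i^{\alpha-m}\le\lambda^mN^{1-\alpha/m}\qquad(0\le i\le i_*).\tag{11}$$

From now on, $C$ may depend on the family, $A$ and $\eta_0$. The exponent $C_0$ may change from line to line, but **depends only on $d,k,m$**. We take $N$ large enough that each factor $C(\log N)^C$ below is at most $\lambda$.

Let $\kappa_i$ be the density of $\sigma_i$ times a sum of $q+2$ independent uniform vectors on $[-1,1]^d$. It satisfies $T_2(C\sigma_i^2)$. Put
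$$\Gamma_i=\kappa_i*\kappa_{i+1}*\cdots*\kappa_{i_*}\qquad(1\le i\le i_*).$$
This is an even probability density, supported in $\mathbb B_{C\sigma_i}\subset\mathbb B_\tau$, with $\|\Gamma_i\|_{C^q}\le C\sigma_i^{-d-q}$.

**Lemma A.5.** *There are measures $\mu_1,\dots,\mu_B$ with*
$$B\le\lambda^{C_0},\qquad\sum_b\mu_b\le P,\qquad1-\sum_b|\mu_b|\le\lambda^{C_0}N^{-\alpha/m}.$$
*Each has the form $\mu_b=\phi_\#\big(\Gamma_{i_b}*(v\mathbf 1_D)\,dx\big)$, where $\phi,v,D$ depend on $b$ and:*

*(a) $1\le i_b\le i_*$, the set $D$ is a cube of side $\tau$ with center $x_0$, and $0<\sup_Dv\le C\inf_Dv$.*

*(b) For some $\ell\in[\lambda^2\tau,1]$, the map $\phi:x_0+\mathbb B_\ell\to\mathcal X$ is $C\lambda$-Lipschitz. With $\Phi_b(x)=\phi(x_0+\ell x)$, the scores $\pi_j\circ\Phi_b$ are $(\lambda,q)$-regular.*

*(c) $\mu_b\le3\beta_{i_b-1}P$, and $|\mu_b|\int_{\mathbb B}|g\circ\Phi_b|\le C\,P|g|$ for every bounded Borel $g$.*

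*Proof.* **Step 1: charts.** We construct generations of uniformly definable $C^1$ diffeomorphisms $\phi$ from $\Omega$ onto open subsets of $\Omega$. Generation zero consists of the identity. Write $\bar J_\phi=\sup J_\phi$.

Given a chart $\phi$, form the objects of Section A.2 for the scores $\pi_j\circ\phi$. Apply Lemma A.1, with $p=q+1$, to the following functions:

- the components of these scores and of their fields, all multipliers and coefficients, and the indicators $\mathbf 1\{l\in I_j\}$;
- the truncations to $[-2,2]$ of $\ell\gamma$ and $\lambda/(\ell\gamma)$, for every coefficient $\gamma$ and every $\ell\in\{\lambda^{-2},\dots,\lambda^{-s-2}\}$;
- the function $J_\phi/\bar J_\phi$, and the components of $\phi$ and of $\phi'^{-1}\circ\phi$ for every ancestor $\phi'$.

These functions are uniformly definable, with $\lambda$ as an additional real parameter. Call the resulting set $Z_\phi$, and put
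$$G_t=G_t^\phi=\{x\in\Omega:\operatorname{dist}(x,Z_\phi)>t/\lambda\}.$$
The children of $\phi$ are the maps $\phi\circ\psi$, where the $\psi$ come from Lemma A.2 applied to $\Omega\setminus G_4$.

Stop at generation $\lceil1/\eta_0\rceil$. Only finitely many definable families have been used, so all constants are uniform. There are at most $\lambda$ charts in total, and each satisfies $J_\phi\ge\bar J_\phi/C$.

By Lemma A.1(a), the sum of $\bar J$ over the children of $\phi$ is at most $C\bar J_\phi/\lambda$. Thus the sum of $\bar J$ over all charts is at most $C$, and its sum over the last generation is at most $C/N$.

**Step 2: regular balls.** Let $x_0\in G_{3/2}$. The $s+1$ intervals $(1/\ell,\lambda/\ell]$, for the values of $\ell$ listed above, are disjoint. Since there are at most $s$ coefficients, we can choose $\ell$ so that its interval contains none of the numbers $|\gamma(x_0)|$. The ball $x_0+\mathbb B_\ell$ lies in $G_1$.

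Rescale this ball to $\mathbb B$. In the construction of Section A.2, rescaling leaves the components of the fields unchanged, multiplies each multiplier by a nonzero constant, and replaces $\gamma$ by $\ell\gamma$. Lemma A.1(b) gives (R1).

By Lemma A.1(c), the derivatives of orders $1,\dots,q+1$ of the rescaled fields and truncations are at most $C\lambda\ell\le C/\lambda$. This gives (R2). For each coefficient, either $|\ell\gamma(x_0)|\le1$ or $|\ell\gamma(x_0)|>\lambda$. In the first case, the truncation of $\ell\gamma$ is inactive throughout the ball. In the second, $\gamma$ is nowhere zero and the truncation of $\lambda/(\ell\gamma)$ is inactive. This gives (R3).

Lemma A.1(c) also shows that $\phi$ is $C\lambda$-Lipschitz on the ball. Hence (b) holds at every $x_0\in G_{3/2}$.

**Step 3: a partition of the mass.** By mollification, choose a smooth $\zeta_\phi:\Omega\to[0,1]$ that vanishes off $G_3$, equals one on $G_4$, and satisfies $|\nabla^i\zeta_\phi|\le C\lambda^i$ for $i=1,2$. Put
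$$\chi_\phi=\big(1+N^{1-2\zeta_\phi}\big)^{-1}.$$
Then $\chi_\phi\le1/N$ off $G_3$ and $1-\chi_\phi\le1/N$ on $G_4$. Also,
$$|\nabla^i\chi_\phi|\le C(\lambda\log N)^i\min\{\chi_\phi,1-\chi_\phi\}\qquad(i=1,2).\tag{12}$$
These cutoffs need not be definable, because they play no role in constructing the charts.

Define
$$\omega_\phi=\prod_{\phi'\text{ an ancestor of }\phi}\big(1-\chi_{\phi'}\circ\phi'^{-1}\circ\phi\big),\qquad u_\phi=\chi_\phi\,\omega_\phi\,(\rho\circ\phi)\,J_\phi.$$
Let $\nu_\phi=\phi_\#(\omega_\phi(\rho\circ\phi)J_\phi\,dx)$ and $P_\phi=\phi_\#(u_\phi\,dx)$. At the root, $\nu_\phi=P$.

For a child of $\phi$, the measure $\nu$ is the restriction of $\nu_\phi-P_\phi$ to that child's image. The part of $\nu_\phi-P_\phi$ outside all these images has mass at most $C\bar J_\phi/N$. Summing over the charts before the last generation, Step 1 gives
$$\sum_\phi P_\phi\le P,\qquad1-\sum_\phi|P_\phi|\le C/N.\tag{13}$$

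On $G_1$, the derivatives of order $i\le2$ of $\phi$, of the transition maps $\phi'^{-1}\circ\phi$, and of $J_\phi/\bar J_\phi$ are at most $C\lambda^i$. Combining this with (12) and Assumption 3.2 yields
$$|\nabla^iu_\phi|\le\lambda^{3i}u_\phi\quad\text{a.e. on }G_1,\qquad1\le i\le\alpha.\tag{14}$$
In particular, $u_\phi$ varies by a factor of at most two on any ball of radius $C\tau$ inside $G_1$.

**Step 4: separation of scales.** Fix a chart before the last generation and write $u=u_\phi$. Starting from $R_0=u$, define for $1\le i\le i_*$
$$v_i=R_{i-1}-\beta_iu,\qquad R_i=R_{i-1}-\Gamma_i*v_i.$$
Each step shrinks the domain by at most $\tau$, so all these functions are defined on $G_{5/4}$. We claim that
$$|\nabla^\alpha R_i|\le C\lambda^{3\alpha}u,\qquad|R_i-\beta_iu|\le\tfrac12\beta_iu.\tag{15}$$

The first bound follows by induction from (14), and it also holds for $v_i$. The second is trivial for $i=0$. For $i\ge1$, we have $R_i-\beta_iu=v_i-\Gamma_i*v_i$. Since $\Gamma_i$ is even and $\alpha\le2$, Taylor's formula bounds the absolute value of this difference by
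$$C(\lambda^3\sigma_i)^\alpha u\le C\lambda^{-1}\beta_iu\le\tfrac12\beta_iu.$$
This proves (15). Consequently,
$$\tfrac14\beta_{i-1}u\le v_i\le\tfrac32\beta_{i-1}u,\qquad\sum_{i=1}^{i_*}\Gamma_i*v_i=u-R_{i_*}\le u.\tag{16}$$

Take as pieces the measures $\phi_\#(\Gamma_i*(v_i\mathbf 1_D)\,dx)$, where $1\le i\le i_*$ and $D$ ranges over the cubes of a grid of side $\tau$ that meet $G_2$. Over all charts there are at most $\lambda^{C_0}$ pieces.

For each chart, their densities in chart coordinates sum to at most $u$, and to exactly $u-R_{i_*}$ on $G_3$. Off $G_3$ we have $u\le C\bar J_\phi/N$. The mass lost in this chart is therefore at most $C\bar J_\phi(\beta_{i_*}+1/N)$. Since $\beta_{i_*}\le\tau^{-2}N^{-\alpha/m}$, (13) gives the asserted mass bound.

Part (a) and the first assertion of (c) follow from (14) and (16). Part (b) follows from Step 2, since the center of each $D$ lies in $G_{3/2}$. Finally, $|\mu_b|\le C\bar J_\phi\tau^d$, while a change of variables gives
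$$\int_{\mathbb B}|g\circ\Phi_b|\le C\ell^{-d}\bar J_\phi^{-1}P|g|.$$
As $\tau\le\ell$, this proves the rest of (c). ∎

### A.4. Matching Within One Piece

Let $V$ be the linear span of $M$ and of all functions $f\circ\pi_j$ with $f$ bounded and smooth. It contains the constants. A nonnegative measure that agrees with $P$ on $V$ is admissible for $\mathcal D_N$.

**Lemma A.6.** *Let $1\le n\le N$, and let $Y_1,\dots,Y_n$ be i.i.d. with law $\bar\mu_b=\mu_b/|\mu_b|$. There are random points $Y_1',\dots,Y_n'$ in $\mathcal X$, coupled with this sample, such that*
$$\mathbb E\sum_{l=1}^n|Y_l-Y_l'|^2\le\lambda^{C_0}\big(\sigma_{i_b}^{-m}+N^{1-\alpha/m}\big).\tag{17}$$
*Moreover, almost surely, for all $g\in V$,*
$$\Big|\mathbb E\Big[\frac1n\sum_{l=1}^ng(Y_l')\,\Big|\,Y\Big]-\bar\mu_bg\Big|\le N^{-2}\int_{\mathbb B}|g\circ\Phi_b|.\tag{18}$$

*Proof.* Write $i_0=i_b-1$. Represent the sample as
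$$Y_l=\phi\Big(\sum_{i=i_0}^{i_*}W_{i,l}\Big),$$
with all summands independent. Here $W_{i_0,l}$ has density proportional to $v\mathbf 1_D$, and $W_{i,l}$ has density $\kappa_i$ for $i>i_0$. The layer $W_i=(W_{i,l})_{l\le n}$ satisfies $T_2(C)$ for $i=i_0$ and $T_2(C\sigma_i^2)$ for $i>i_0$.

For $i_0\le i<i_*$, define the density
$$U_i(w_{\le i})=\frac1n\sum_{l=1}^n\Gamma_{i+1}\big(\,\cdot-w_{i_0,l}-\dots-w_{i,l}\big).$$
Let $U_{i_0-1}$ be the density of $\sum_iW_{i,1}$. Averaging $U_i(w_{<i},\cdot)$ over the law of $W_i$ gives $U_{i-1}(w_{<i})$.

Rescale $x_0+\mathbb B_\ell$ to $\mathbb B$, and measure these densities in the seminorm $\|\cdot\|_*$ associated with $\pi_j\circ\Phi_b$ and $M\circ\Phi_b$. For $i_0\le i<i_*$, the rescaled $U_i$ is supported in $\mathbb B_{C/\lambda^2}$ and has $C^q$ norm at most $C\sigma_{i+1}^{-d-q}$.

Apply Lemma A.4 with $\Lambda=\lambda/\sigma_{i+1}$. It provides a net for these densities of radius
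$$C\lambda^{s+m-q}\sigma_{i+1}^{-(s+m+d)}+Ce^{-c\lambda}\sigma_{i+1}^{-d-q}\le N^{-3},$$
where we used (10) and $\sigma_{i+1}\ge N^{-2}$. Thus there is a finite-valued Borel map $\Xi_i(w_{\le i})$ with $\|U_i-\Xi_i\|_*\le N^{-3}$. The logarithm of its number of values is at most
$$H_i=C(\lambda/\sigma_{i+1})^m\log N.$$

Construct new layers successively. Given $W_{<i}'$, apply Lemma A.3 to the law of $W_i$ and the map $\Xi_i(W_{<i}',\cdot)$. Draw $W_i'$ from the conditional law of that coupling given $W_i$, using fresh randomness. This is legitimate because $W_i$ is independent of $W_{<i}'$. Take the last layer $W_{i_*}'$ to be an independent copy of $W_{i_*}$, and set $Y_l'=\phi(\sum_iW_{i,l}')$.

Condition on all the original layers $W$ and on $W_{<i}'$. By Lemma A.3, $\Xi_i(W_{\le i}')$ then has the law it would have if $W_i'$ were drawn independently. Therefore
$$\big\|\mathbb E[U_i(W_{\le i}')\mid W,W_{<i}']-U_{i-1}(W_{<i}')\big\|_*\le2N^{-3}.$$
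Take conditional expectations given $Y$ and sum over $i$. This gives
$$\big\|\mathbb E[U_{i_*-1}(W_{<i_*}')\mid Y]-U_{i_0-1}\big\|_*\le N^{-2},$$
which implies (18).

All the sums of layers lie in the ball where $\phi$ is $C\lambda$-Lipschitz. Hence the left side of (17) is at most
$$C\lambda^2\Big(H_{i_0}+\sum_{i_0<i<i_*}\sigma_i^2H_i+N\sigma_{i_*}^2\Big).$$
Now use $\sigma_i^2\sigma_{i+1}^{-m}\le\lambda^2\sigma_{i+1}^{\alpha-m}$, inequality (11), and $\sigma_{i_*}^2\le N^{-\alpha/m}$. This proves (17). ∎

### A.5. Proof of Theorem 3.1

Since $\eta_0$ is small, we may assume $B\le N^{1/2}$. Discard the pieces with mass below $N^{-2}$. This loses total mass at most $1/N$. Put
$$P'=\sum_b\mu_b,\qquad\varrho_b=\frac{d\mu_b}{dP},\qquad t_b=3\beta_{i_b-1}.$$
Then $\sum_b\varrho_b\le1$ and $\varrho_b\le t_b$.

**Step 1: balance the masses of the pieces.** Apply Lemma A.3 to $P^{\otimes N}$, which satisfies $T_2(C)$, and to
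$$\Xi(y)=\Big(\Big\lfloor\frac{N}{|\mu_b|}\sum_{l=1}^N\varrho_b(y_l)\Big\rfloor\Big)_{b\le B}.$$
This map has at most $(N^4+1)^B$ values. We obtain another i.i.d. sample $Y$ from $P$, coupled with $X=(X_1,\dots,X_N)$, such that $\Xi(Y)$ is independent of $X$. Consequently,
$$\mathbb E\sum_l|X_l-Y_l|^2\le CB\log N,\qquad\Big|\mathbb E\Big[\frac1N\sum_l\varrho_b(Y_l)\,\Big|\,X\Big]-|\mu_b|\Big|\le N^{-2}|\mu_b|.\tag{19}$$

**Step 2: match within each piece.** For each $b$, include index $l$ in a random set $S_b$ with probability $\varrho_b(Y_l)/t_b$, using fresh independent randomness. Given $S_b$, the points $(Y_l)_{l\in S_b}$ are i.i.d. with law $\bar\mu_b$. Apply Lemma A.6 to them, again with fresh randomness, to obtain points $(Y_{b,l}')_{l\in S_b}$.

Define a measure on $\mathcal X\times\mathcal X$ by
$$\Pi=\mathbb E\Big[\sum_b\frac{t_b}N\sum_{l\in S_b}\delta_{(X_l,\,Y_{b,l}')}\,\Big|\,X\Big].$$
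Its first marginal is at most $\hat P_N$, because $\sum_b\varrho_b\le1$. Call its second marginal $Q'$.

Fine-scale pieces are expensive in (17), but they carry small weights $t_b$. Precisely, $t_b\le3$, and (11) gives
$$t_b\sigma_{i_b}^{-m}=3(\lambda/\tau)^\alpha\sigma_{i_b}^{\alpha-m}\le\lambda^{C_0}N^{1-\alpha/m}.$$
Therefore (17) and (19) imply
$$\mathbb E\int|x-y|^2\,d\Pi\le\frac{CB\log N}N+\frac2N\sum_bt_b\,\mathbb E\sum_{l\in S_b}|Y_l-Y_{b,l}'|^2\le\lambda^{C_0}N^{-\alpha/m}.\tag{20}$$

We also have $\mathbb E[t_b|S_b|\mid X,Y]=\sum_l\varrho_b(Y_l)$. Hence (18), (19) and Lemma A.5(c) give, almost surely and for all $g\in V$,
$$|Q'g-P'g|\le N^{-2}\sum_b\Big(2|\mu_b|\int_{\mathbb B}|g\circ\Phi_b|+\mu_b|g|\Big)\le CBN^{-2}P|g|\le N^{-1}P|g|.\tag{21}$$

**Step 3: make the match exact.** Fix a sample for which (21) holds. Apply the Hahn–Banach theorem to $V\subset L^1(P)$. It gives a Borel function $u$ with $|u|\le1/N$ and $Q'g-P'g=P(ug)$ for all $g\in V$. Set
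$$Q=(1-N^{-1})Q'+Q'',\qquad Q''=P-(1-N^{-1})(P'+uP).$$
Since $P'\le P$ and $(1-N^{-1})(1+N^{-1})\le1$, the measure $Q''$ is nonnegative. By construction, $Qg=Pg$ for all $g\in V$. Thus $Q$ is a probability measure admissible for $\mathcal D_N$.

Complete $(1-N^{-1})\Pi$ to a coupling of $\hat P_N$ and $Q$ in any way. Taking $g=1$ in (21) shows that the added mass is at most $1-|P'|+2/N$. It costs at most $d$ per unit mass. Together with (20) and Lemma A.5, this yields
$$\mathbb E\,\mathcal D_N\le\lambda^{C_0}N^{-\alpha/m}=N^{-\alpha/m+C_0\eta_0}.$$

This holds for all $N$ beyond a threshold depending only on the family, $A$ and $\eta_0$. Since $C_0$ does not depend on $\eta_0$, we may choose $\eta_0\le\eta/C_0$. For smaller $N$, use $\mathcal D_N\le d$. ∎

### A.6. Proof of Theorem 3.2

The $\mathcal W_2$-distance from $\hat P_N$ to any fixed nonempty set of laws is an $N^{-1/2}$-Lipschitz function $F$ of the sample. By (3),
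$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-cNt^2},\qquad\operatorname{Var}F\le C/N.\tag{22}$$

(i) Take $F=\mathcal D_N^{1/2}$. Theorem 3.1, applied with $\eta/2$, gives $\mathbb EF\le\frac12N^{(\eta-1)/2}$ for large $N$. The assertion follows from (2) and (22). Smaller $N$ are absorbed into $C$.

(ii) If $\mathcal F_{r,\epsilon}$ is empty, the statistic is infinite. Otherwise take $F=\mathcal R_{r,\epsilon}(\hat P_N)^{1/2}$.

For any $\delta>0$, continuity and compactness of $\mathcal X^N$ give a finite-valued Borel choice $Q(X)\in\mathcal F_{r,\epsilon}$ with $\mathcal W_2^2(\hat P_N,Q(X))\le F^2+\delta$. By convexity, $\mathbb EQ(X)\in\mathcal F_{r,\epsilon}$. Averaging couplings gives
$$\mathcal W_2^2(P,\mathbb EQ(X))\le\mathbb EF^2+\delta.$$
Hence $\mathbb EF^2\ge\mathcal R_{r,\epsilon}(P)$, and so $(\mathbb EF)^2\ge4N^{-1+\eta}-C/N$. Apply (22) once more.

(iii) Let $P_0$ be uniform, and let $P_1$ have density $1+N^{-1/2}(x_1-\frac12)$. Every $Q\in\mathcal F_{0,0}$ gives $x_1$ mean $1/2$. Under $P_1$, this mean is $1/2+1/(12\sqrt N)$. Hence $\mathcal R_{0,0}(P_1)\ge1/(144N)$.

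The $\chi^2$-divergence between the product laws is $(1+1/(12N))^N-1<0.09$. Their total variation distance is therefore less than $1/4$. ∎

### A.7. Proof of Theorem 3.3

Choose disjoint open cubes $D_i\subset\Omega$, $i\ge1$, with nonincreasing dyadic sides $h_i$ satisfying
$$h_i^d\asymp\frac1{i\log^2(i+1)},\qquad\sum_ih_i^d\le\frac12.$$
Such cubes can be packed greedily along the dyadic grids.

Fix $\varphi,\psi^0,\psi^1\in C_c^\infty(\Omega;[0,1])$. Let $\psi^0,\psi^1$ be nonzero translates of one another with disjoint supports, and let $\varphi=1$ on both supports. Write $\varphi_i,\psi_i^a$ for their rescaled copies on $D_i$, and define
$$\pi_a=\frac12+\sum_{i\ge1}4^{-i-1}(\varphi_i+\psi_i^a),\qquad a=0,1.$$
The series converges in every $C^p$ norm. Exchanging the supports of $\psi_i^0$ and $\psi_i^1$ by translation, in every cube, preserves $P_0$ and exchanges the scores. Thus $P_0\in\mathcal F_{0,0}$.

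Let $f_i$ increase linearly from zero to one on $\frac12+4^{-i-1}[1,2]$ and be constant on either side of this interval. These intervals are disjoint, so
$$f_i\circ\pi_1-f_i\circ\pi_0=\psi_i^1-\psi_i^0=:g_i.$$
Every $Q\in\mathcal F_{0,0}$ therefore has $Qg_i=0$ for all $i$. Every finite sum $\sum_i\pm h_ig_i$ is $C$-Lipschitz. Since $\mathcal W_2\ge\mathcal W_1$, for every law $\mu$ and every $n\ge1$,
$$\mathcal R_{0,0}(\mu)^{1/2}\ge c\sum_{n\le i<2n}h_i\,|\mu g_i|.\tag{23}$$

(i) Take $n=N$. For $i\ge N$ we have $Nh_i^d\le1/2$, so $D_i$ contains exactly one sample point with probability at least $cNh_i^d$. Hence $\mathbb E|\hat P_Ng_i|\ge ch_i^d$. By (23),
$$\mathbb E\,\mathcal R_{0,0}(\hat P_N)^{1/2}\ge cNh_N^{d+1}\ge cN^{-1/d}(\log N)^{-4}.$$
Jensen's inequality proves (i).

(ii) Take $n=\lceil N^{2d/(d+4)}\rceil$. For signs $z_i$, let $P_z$ have density
$$1+\frac12\sum_{n\le i<2n}z_ih_ig_i.$$
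These laws belong to $\mathcal P_1(A)$ for a fixed $A$. By (23),
$$\mathcal R_{0,0}(P_z)^{1/2}\ge cnh_n^{d+2}\ge cN^{-4/(d+4)}(\log N)^{-6}.$$

Let $\bar P$ be the uniform mixture of the laws $P_z^{\otimes N}$, and put $e_i=\frac14h_i^2\int g_i^2\asymp h_i^{d+2}$. For independent uniform sign vectors $z,z'$,
$$1+\chi^2(\bar P\,|\,P_0^{\otimes N})=\mathbb E\Big(1+\sum_iz_iz_i'e_i\Big)^N\le\exp\Big(\frac{N^2}2\sum_ie_i^2\Big).$$
The exponent is at most $CN^2nh_n^{2d+4}\le C(\log N)^{-4}$, which tends to zero. The total variation distance between $\bar P$ and $P_0^{\otimes N}$ therefore tends to zero, which proves (ii). ∎

## Appendix B. Extensions

**Other fairness criteria.** Inequality (2) uses only that membership in the null is determined by the score laws and the utility. Theorem 3.2(i) therefore holds simultaneously for all such nulls. Examples include constraints on total variation, relative entropy, maximum mean discrepancy or stochastic order between score laws. Part (ii) holds whenever the null is convex. Constraints on the joint law of a vector of propensities are covered by the case $m>1$ of Theorem 3.1, with the corresponding exponent.

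**Group-conditional parity.** Suppose each group has its own covariate law satisfying Assumption 3.2, and transport between groups is forbidden. Condition on the group sizes and apply Theorem 3.1 within each group. This bounds the cost of matching every group-conditional score law and utility. It therefore also bounds the projection cost under the null that the realized score is independent of group membership.

**Other covariate spaces.** Suppose $P=G_\#P_0$, where $P_0$ satisfies Assumption 3.2 and $G:[0,1]^d\to\mathbb R^{d'}$ is definable and $L$-Lipschitz. Apply Theorem 3.1 to $\pi_j\circ G$ and $M\circ G$, and push the resulting coupling forward by $G$. The same exponent holds, with the constant for the composed family multiplied by $L^2$. The auditor does not need to know $G$.
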